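\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\poly}{\operatorname{poly}(d)}

\title{A Sharp Depth Threshold for the Neural Tangent Kernel\\ of Soft Tree Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infinite ensemble of \emph{soft trees} trains like kernel regression with the \emph{Tree Neural Tangent Kernel} (TNTK), and this kernel degenerates as the depth $d$ grows. We determine how many trees are needed for that description to apply. There is an explicit constant $r_c>0$, depending only on the decision function, such that $e^{(r_c+\varepsilon)d}$ trees follow kernel regression on every well-conditioned dataset of subexponential size, while $e^{(r_c-\varepsilon)d}$ trees fail to do so even for one training sample. The failure occurs although the initial kernel is exponentially accurate and almost all trees barely move. It is caused by an exponentially rare set of trees that harden along a single path. These trees also remove the degeneracy: from one sample, the finite ensemble learns the indicator of a half-space, whereas the infinite ensemble predicts zero at every other input.
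\end{abstract}

\section{Introduction}
A soft tree replaces the splitting rules of a decision tree by smooth gates, so that rules and leaves can be trained together by a gradient method \citep{jordan,kontschieder,frosst}. \citet{ks22} brought the \emph{Neural Tangent Kernel} (NTK) of \citet{jacot} to ensembles of such trees. They computed the limiting kernel, the TNTK, and proved that the kernel of $M$ trees changes by $\mathcal{O}(1/\sqrt{M})$ during training. They also found that the TNTK degenerates with depth, and proposed this as a reason why very deep trees perform poorly.

This explanation sends the number of trees to infinity first and the depth second. The TNTK itself is exponentially small in the depth, so an error of order $1/\sqrt M$ need not be negligible. It is therefore unclear how deep a finite ensemble can be before the theory stops describing it, and whether the degeneracy persists beyond that point.

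In this paper, we answer both questions in the model of \citet{ks22}. We obtain the following results.
\begin{itemize}[leftmargin=*]
\item \textbf{The exact exponent for the number of trees.}
The TNTK describes training when $M\ge e^{(r_c+\varepsilon)d}$. For every $M\le e^{(r_c-\varepsilon)d}$, training on one sample makes the kernel exponentially larger than the TNTK (Sections~\ref{sec:upper} and~\ref{sec:lower}).

\item \textbf{Nonlinear dynamics of one deep tree.}
We follow a randomly initialized tree through its initial plateau and beyond. With overwhelming probability only one leaf ever becomes large, and its path then receives almost all the probability. We bound the length of the plateau in terms of the initialization, with losses polynomial in $d$ (Section~\ref{sec:single}).

\item \textbf{Failure caused by rare trees.}
The threshold is set by a large deviation rate (Section~\ref{sec:tail}). Over an exponentially wide range of $M$, neither the initial kernel nor the motion of a typical tree reveals the failure (Section~\ref{sec:checks}).

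\item \textbf{Degeneracy depends on the order of limits.}
For exponentially large ensembles below the threshold, one labeled sample $\x$ determines the prediction on the whole half-space $\x^\top\x'>0$. Above the threshold, it has a vanishing effect on every other input (Section~\ref{sec:degeneracy}).
\end{itemize}

\section{Background and related work}
\subsection{Soft tree}
Consider a perfect binary tree of depth $d$. An internal node $n$ has its own parameter $\w_n\in\mathbb{R}^F$. It sends an input $\x$ left with probability $\sigma(\w_n^\top\x)$ and right otherwise, where
\[
\sigma(z)=\tfrac12\operatorname{erf}(\alpha z)+\tfrac12,\qquad \alpha>0.
\]
Let $\mu_v(\x)$ be the probability of reaching a node $v$, and let $\pi_\ell$ be the value of a leaf $\ell$. The outputs of tree $m$ and of the ensemble are
\[
f_m(\x)=\sum_\ell\pi_{m,\ell}\,\mu_{m,\ell}(\x),\qquad f(\x)=\frac1{\sqrt M}\sum_{m=1}^Mf_m(\x).
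\]
All scalar parameters start as independent standard Gaussians. We write $\bt_m$ for the parameters of tree $m$.

\subsection{Neural tangent kernel}
The kernel at training time $t$ is $\widehat\Theta_t(\x,\x')=\langle\nabla f(\x),\nabla f(\x')\rangle$. By \citet[Theorem~1]{ks22}, its mean at $t=0$, which is also its limit as $M\to\infty$, is
\begin{equation}\label{eq:tntk}
\Theta^{(d)}(\x,\x')=2^dd\,\x^\top\x'\,\mathcal T^{d-1}\dot{\mathcal T}+(2\mathcal T)^d.
\end{equation}
Here $\mathcal T=\E[\sigma(\w^\top\x)\sigma(\w^\top\x')]$ and $\dot{\mathcal T}=\E[\dot\sigma(\w^\top\x)\dot\sigma(\w^\top\x')]$ for a standard Gaussian $\w$. On the unit sphere, $\mathcal T$ is positive and strictly increasing in $\x^\top\x'$. Hence $\Theta^{(d)}(\x,\x')/\Theta^{(d)}(\x,\x)\to0$ as $d\to\infty$ whenever $\x'\ne\x$. This is the \emph{degeneracy}.

The infinite-ensemble theory has been extended to arbitrary architectures \citep{ks23} and to axis-aligned rules \citep{ks24}. \citet{iwazaki} adapted the finite-width analysis of neural bandits to soft trees. These works give limits or sufficient conditions. To our knowledge, no lower bound on the number of trees needed for kernel training has appeared.

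For general models, \citet{chizat} showed that the scale of the output controls linearization, and \citet{boix} obtained tight conditions on that scale. \citet{hanin} and \citet{seleznova} studied the NTK of ReLU networks when depth and width grow together. \citet{wang} proved exponential width requirements for mean-field networks, caused by an amplified sampling imbalance. Related nonlinear effects include escape from plateaus in deep networks \citep{saxe,rawal} and the collapse of softmax routing \citep{xu}. Our problem requires control of $2^d-1$ interacting gates, with a failure probability small enough to cover exponentially many trees.

\section{Setup}\label{sec:setup}
We fix $\alpha$ and let $d\to\infty$. All inputs are unit vectors. The ensemble is trained by gradient flow on $\frac12\sum_{i=1}^N(f(\x_i)-y_i)^2$, and $f(\x,t)$ is its output at time $t$. A learning rate would only rescale $t$. Let $\X=(\x_1,\dots,\x_N)$ and $\bH=\Theta^{(d)}(\X,\X)$. The initial output is exponentially small in $d$, so we compare training with the kernel trajectory started from zero:
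\[
f^{\rm ker}(\x,t)=\Theta^{(d)}(\x,\X)\,\bH^{-1}(\boldsymbol I-e^{-t\bH})\,\y .
\]

The threshold is defined by moments of the decision function. For a standard Gaussian $Z$, put
\[
\psi(q)=\log\bigl(2\,\E[\sigma(Z)^q]\bigr),\qquad\beta=-\psi(2)/2,\qquad\chi(q)=\psi(q)+\beta q .
\]
By \eqref{eq:tntk}, the diagonal value $\Theta_d=\Theta^{(d)}(\x,\x)$ is of order $d\,e^{-2\beta d}$.

The function $\psi$ is smooth, strictly convex and decreasing. As $q\to\infty$, we have $\psi(q)\to-\infty$ and $\psi(q)/q\to0$. With $\nu=\E[\sigma(Z)(1-\sigma(Z))]\in(0,1/4)$, symmetry gives
\[
e^{\psi(2)}=1-2\nu,\qquad e^{\psi(3)}=1-3\nu<(1-2\nu)^{3/2}.
\]
Thus $0<2\beta<\log2$ and $\chi(3)<\chi(2)=0$. By convexity, $\chi$ has exactly one further zero $q_*$, and $q_*>3$. Define
\begin{equation}\label{eq:rate}
I(a)=\sup_{q\ge q_*}\bigl(-\psi(q)-qa\bigr),\qquad a>0.
\end{equation}
This function is finite and convex, hence continuous. It satisfies
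\begin{equation}\label{eq:Iprop}
I(0+)=\infty,\qquad I(\beta)=0,\qquad I(a+\delta)\le I(a)-3\delta\quad(\delta>0).
\end{equation}
There is therefore a unique $a_c\in(0,\beta)$ with $I(a_c)=2\beta$. The \emph{critical exponent} is
\begin{equation}\label{eq:rc}
r_c=4\beta-2a_c,\qquad\text{so that}\qquad 2\beta<r_c<4\beta .
\end{equation}

``With high probability'' means with probability tending to one as $d\to\infty$. The positive constants $c,C$ may depend on $\alpha$ and $\varepsilon$, and may change between lines. We write $\poly$ for a fixed power of $d$, and we always take $d$ sufficiently large.

\section{Theoretical results}
\subsection{The threshold and its mechanism}
\subsubsection{Kernel training above the threshold}\label{sec:upper}
We begin with the sufficient condition. The data and the test input may depend on $d$.

\begin{theorem}\label{thm:upper}
Fix $\varepsilon>0$ and let $M\ge e^{(r_c+\varepsilon)d}$. Suppose that $N=e^{o(d)}$, $|y_i|\le1$, and $\lambda_{\min}(\bH)\ge e^{-o(d)}\Theta_d$. For each test input $\x$, with high probability,
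\[
\sup_{t\ge0}\bigl|f(\x,t)-f^{\rm ker}(\x,t)\bigr|\le e^{-cd}.
\]
\end{theorem}

The eigenvalue condition holds for any fixed set of distinct inputs, because then $\bH/\Theta_d\to\boldsymbol I$. The proof, in Appendix~\ref{a:upper}, allows some trees to move far from their initialization. We bound their total output and apply the usual linearization argument \citep{du,lee} to the others.

\subsubsection{Failure below the threshold}\label{sec:lower}
Our main result shows that the exponent in Theorem~\ref{thm:upper} cannot be lowered.

\begin{theorem}\label{thm:lower}
Fix $\varepsilon>0$, let $1\le M\le e^{(r_c-\varepsilon)d}$, and train on the single sample $(\x,1)$. With high probability, the parameters converge to a point of zero loss and
\begin{equation}\label{eq:blowup}
\widehat\Theta_\infty(\x,\x)\ge e^{cd}\,\Theta^{(d)}(\x,\x).
\end{equation}
Suppose also that $M\ge e^{\varepsilon d}$. Then, with high probability, all but at most $e^{-cd}\sqrt M$ trees stay within distance $e^{-cd}$ of their initialization. Moreover, for every fixed unit vector $\x'$,
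\begin{equation}\label{eq:halfspace}
f(\x',\infty)\longrightarrow
\begin{cases}1&\text{if }\x^\top\x'>0,\\ 0&\text{if }\x^\top\x'\le0\end{cases}
\qquad\text{in probability.}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{a:lower}. It rests on the next two results.

\subsubsection{Hardening of a single tree}\label{sec:single}
Fix $\x$ and consider one tree. Write
\[
V=\sum_\ell\pi_\ell\mu_\ell(\x),\qquad U=\Bigl(\sum_\ell\mu_\ell(\x)^2\Bigr)^{1/2},\qquad K=\|\nabla V\|^2,\qquad\Pi=\max_\ell\pi_\ell .
\]
With one training sample, every tree follows the \emph{ascent flow}
\begin{equation}\label{eq:ascent}
\mathrm d\bt/\mathrm d\tau=\nabla V
\end{equation}
in the common clock $\tau=M^{-1/2}\int_0^t(1-f(\x,u))\,\mathrm du$. Along this flow, $\mathrm dV/\mathrm d\tau=K$.

\begin{theorem}\label{thm:single}
There is an absolute constant $C_0$ such that, with probability at least $1-e^{-d^2/4}$, the flow \eqref{eq:ascent} has the following properties for all $0\le\tau\le4^d$.
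\begin{enumerate}[label=\upshape(\alph*),leftmargin=*]
\item If $\tau\le d^{-6}/U(0)$, then $\|\bt(\tau)-\bt(0)\|\le d^3U(0)\tau$.
\item All leaf values are at least $-d$, at most one exceeds $d^{16}$, and $\Pi-d^4\le V\le\Pi$. If $\Pi\ge2d^{16}$, the largest leaf $\ell_*$ satisfies $1-\mu_{\ell_*}(\x)\le2d^4/\Pi$.
\item If $\Pi\le2d^{16}$, then $K\ge d^{-C_0}V^2$. Otherwise $K\ge1/4$.
\item If $V(0)>0$, then $V(\tau)\ge\frac14\bigl(\tau-d^{C_0}/V(0)\bigr)$.
\end{enumerate}
The event depends only on the initial values of $\w_n^\top\x$ and $\pi_\ell$.
\end{theorem}

Given the splitting parameters, $V(0)/U(0)$ is a standard Gaussian. Whenever it is at least $1$, parts (a) and (d) show that the plateau has length $1/U(0)$, up to polynomial factors.

The difficulty is that a gate might remain undecided, or the probability mass might wander among exponentially many subtrees. We use the fact that the two children of a gate compete for training time, and that their competition is monotone in the initial value of the gate. Remaining undecided amplifies perturbations of this value exponentially, which can happen only on a tiny set of initializations. This bounds the motion of a subtree while it is in the minority. A deterministic argument then shows that only polynomially many subtrees move far. Appendix~\ref{a:single} gives the details.

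\subsubsection{Frequency of fast trees}\label{sec:tail}
At initialization $\E[U^2]=e^{-2\beta d}$. By Theorem~\ref{thm:single}, the trees that harden early are those with an unusually large $U$.

\begin{proposition}\label{pro:tail}
At initialization, $\Prob(U\ge e^{-ad})=e^{-I(a)d+o(d)}$, uniformly for $a$ in compact subsets of $(0,\beta]$.
\end{proposition}

The variable $U^2$ is a multiplicative cascade. The proof in Appendix~\ref{a:tail} uses standard tools: the moment recursion of \citet{kahane} and an embedded branching process as in \citet{biggins}.

These results explain \eqref{eq:rc}. Ignoring polynomial factors, kernel training fits the sample at the clock value $e^{2\beta d}/\sqrt M$. Write this value as $e^{ad}$. By then a fraction $e^{-I(a)d}$ of the trees has hardened. Each of them has $K\ge1/4$, whereas the average initial tree has $K$ near $e^{-2\beta d}$. The hardened trees dominate when $I(a)<2\beta$, that is, when $M<e^{r_cd}$.

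\subsection{Implications for the TNTK theory}
\subsubsection{Limits of the usual checks}\label{sec:checks}
Suppose that
\[
e^{(2\beta+\varepsilon)d}\le M\le e^{(r_c-\varepsilon)d}.
\]
This range is nonempty for small $\varepsilon$ by \eqref{eq:rc}. The variance bound \eqref{eq:var} below shows that each initial kernel entry is within $e^{-cd}\Theta_d$ of the TNTK with high probability. By Theorem~\ref{thm:lower}, all but an exponentially small fraction of the trees move exponentially little. Nevertheless, the trained prediction differs from the kernel prediction by $1-o(1)$ at every fixed $\x'\ne\x$ with $\x^\top\x'>0$.

Theorem~\ref{thm:lower} also limits any strengthening of \citet[Theorem~2]{ks22}. Suppose that a relative bound $\sup_t|\widehat\Theta_t-\widehat\Theta_0|\le A_d\Theta_d/\sqrt M$ holds with high probability for all $M$. Taking $M$ just below the threshold forces $A_d\ge e^{(r_c/2-o(1))d}$.

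\subsubsection{Degeneracy in finite ensembles}\label{sec:degeneracy}
Train $M=\lceil e^{rd}\rceil$ trees on $(\x,1)$. For each fixed $\x'$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give, in probability,
\[
f(\x',\infty)\longrightarrow
\begin{cases}
\mathbf 1\{\x^\top\x'>0\}&\text{if }0<r<r_c,\\
\mathbf 1\{\x'=\x\}&\text{if }r>r_c.
\end{cases}
\]
Adding trees thus causes an abrupt transition to degenerate predictions. Asymptotically, the TNTK can be relied on for $M$ trees up to depth $(\log M)/r_c$. Its degeneracy does not by itself explain the behavior of deeper ensembles.

\medskip\noindent{\bf Remarks.}
The lower bound uses one sample. This makes Theorem~\ref{thm:upper} sharp as a statement about all datasets, but we do not describe training on several samples below the threshold. Our results concern gradient flow, unshared splitting rules, and the scaling of \citet{ks22}. Multiplying the output by a depth-dependent factor, as in \citet{chizat}, gives a different problem.

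\section{Worked example}
For $\alpha=1/\sqrt2$, the variable $\sigma(Z)$ is uniform on $[0,1]$. Then $\psi(q)=\log(2/(q+1))$ and $e^{2\beta}=3/2$. Solving $(q+1)/2=(3/2)^{q/2}$ gives $q_*\approx6.56$. For $a\ge1/(q_*+1)\approx0.132$, the supremum in \eqref{eq:rate} is attained at $q_*$, so $I(a)=q_*(\beta-a)$. Hence
\[
a_c=\beta(1-2/q_*)\approx0.141,\qquad e^{r_c}=(3/2)^{1+2/q_*}\approx1.70 .
\]
For large $d$, an ensemble of $1.6^d$ trees has the correct initial kernel but learns a half-space, while an ensemble of $1.8^d$ trees follows the TNTK.

\section{Conclusion}
We have determined the exponential rate at which a soft tree ensemble must grow with depth for the TNTK to describe its training. The rate is decided by rare trees that harden along one path. Below it, these trees can produce predictions that the degenerate kernel cannot. The corresponding threshold for oblivious trees, and the nonlinear regime with several samples, remain to be determined.

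\begin{thebibliography}{99}\small
\bibitem[Biggins(1977)]{biggins} J.~D. Biggins. Chernoff's theorem in the branching random walk. \emph{Journal of Applied Probability}, 1977.
\bibitem[Boix-Adser\`a and Littwin(2023)]{boix} E.~Boix-Adser\`a and E.~Littwin. Tight conditions for when the NTK approximation is valid. arXiv:2305.13141, 2023.
\bibitem[Chizat et~al.(2019)]{chizat} L.~Chizat, E.~Oyallon, and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem[Du et~al.(2019)]{du} S.~Du, J.~Lee, H.~Li, L.~Wang, and X.~Zhai. Gradient descent finds global minima of deep neural networks. \emph{ICML}, 2019.
\bibitem[Frosst and Hinton(2017)]{frosst} N.~Frosst and G.~Hinton. Distilling a neural network into a soft decision tree. arXiv:1711.09784, 2017.
\bibitem[Hanin and Nica(2020)]{hanin} B.~Hanin and M.~Nica. Finite depth and width corrections to the neural tangent kernel. \emph{ICLR}, 2020.
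\bibitem[Iwazaki and Suzumura(2024)]{iwazaki} S.~Iwazaki and S.~Suzumura. No-regret bandit exploration based on soft tree ensemble model. \emph{NeurIPS}, 2024.
\bibitem[Jacot et~al.(2018)]{jacot} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem[Jordan and Jacobs(1994)]{jordan} M.~I. Jordan and R.~A. Jacobs. Hierarchical mixtures of experts and the EM algorithm. \emph{Neural Computation}, 1994.
\bibitem[Kahane and Peyri\`ere(1976)]{kahane} J.-P. Kahane and J.~Peyri\`ere. Sur certaines martingales de Benoit Mandelbrot. \emph{Advances in Mathematics}, 1976.
\bibitem[Kakade and Langford(2002)]{kakade} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem[Kanoh and Sugiyama(2022)]{ks22} R.~Kanoh and M.~Sugiyama. A neural tangent kernel perspective of infinite tree ensembles. \emph{ICLR}, 2022. arXiv:2109.04983.
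\bibitem[Kanoh and Sugiyama(2023)]{ks23} R.~Kanoh and M.~Sugiyama. Analyzing tree architectures in ensembles via neural tangent kernel. \emph{ICLR}, 2023.
\bibitem[Kanoh and Sugiyama(2024)]{ks24} R.~Kanoh and M.~Sugiyama. Neural tangent kernels for axis-aligned tree ensembles. \emph{ICML}, 2024.
\bibitem[Kontschieder et~al.(2015)]{kontschieder} P.~Kontschieder, M.~Fiterau, A.~Criminisi, and S.~Rota Bul\`o. Deep neural decision forests. \emph{ICCV}, 2015.
\bibitem[Lee et~al.(2019)]{lee} J.~Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. \emph{NeurIPS}, 2019.
\bibitem[Rawal and DeWeese(2026)]{rawal} D.~Rawal and M.~R. DeWeese. A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288.
\bibitem[Saxe et~al.(2014)]{saxe} A.~Saxe, J.~McClelland, and S.~Ganguli. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. \emph{ICLR}, 2014.
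\bibitem[Seleznova and Kutyniok(2022)]{seleznova} M.~Seleznova and G.~Kutyniok. Neural tangent kernel beyond the infinite-width limit: Effects of depth and initialization. \emph{ICML}, 2022.
\bibitem[Wang and Yang(2026)]{wang} Y.~Wang and J.~Yang. Identical mean-field predictions, exponentially different width requirements. arXiv:2612.44103.
\bibitem[Xu et~al.(2026)]{xu} S.~Xu, M.~Deng, and T.~Zeng. Softmax routing dynamics in mixture-of-experts models: Collapse and recovery. arXiv:2610.39442.
\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Basic estimates}\label{a:basic}
Fix a tree and an input $\x$. Let $V_v,U_v,K_v$ denote the quantities $V,U,K$ for the subtree rooted at $v$, regarded as a tree by itself. At a leaf, $V_\ell=\pi_\ell$ and $U_\ell=K_\ell=1$.

For an internal node $n$ with children $L,R$, put $z_n=\w_n^\top\x$ and $D_n=V_L-V_R$. Write $p_L=\sigma(z_n)$ and $p_R=1-\sigma(z_n)$ for the edge probabilities. Then
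\[
V_n=p_LV_L+p_RV_R,\qquad U_n^2=p_L^2U_L^2+p_R^2U_R^2,
\]
\[
\frac{\partial V}{\partial\pi_\ell}=\mu_\ell,\qquad\frac{\partial V}{\partial\w_n}=\mu_n\dot\sigma(z_n)D_n\,\x .
\]
On each level, $\sum_v\mu_v=1$ and $\sum_v\mu_v^2U_v^2=U^2$. Consequently
\begin{equation}\label{eq:crude}
2^{-d}\le U^2\le K\le1+Cd\max_\ell\pi_\ell^2 .
\end{equation}
The ratio $\dot\sigma/(\sigma(1-\sigma))$ is continuous, positive, and asymptotic to $2\alpha^2|z|$. Hence
\begin{equation}\label{eq:mills}
c\,\sigma(1-\sigma)\le\dot\sigma\le C(1+|z|)\,\sigma(1-\sigma),\qquad\dot\sigma^2\le C\sigma(1-\sigma).
\end{equation}

Let $W=1+\max_\ell|\pi_\ell|$ at initialization, and let $k$ be any entry of the initial kernel of one tree. Gaussian tails give $\E[W^4;W>d+1]\le e^{-d^2/3}$. Also $|k|\le CdW^2$ by \eqref{eq:crude}, and $\E|k|\le\Theta_d$ by Cauchy--Schwarz. It follows that
\begin{equation}\label{eq:var}
\E[k^2]\le Cd^3\Theta_d,\qquad\operatorname{Var}\widehat\Theta_0(\x,\x')\le Cd^3\Theta_d/M .
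\end{equation}

Call a tree \emph{regular at $\x$} if initially $|z_n|\le d$ for every internal node and $|V_v|\le dU_v$ for every node, including the leaves. All $z_n$ and $V_v/U_v$ are standard Gaussians. By a union bound, regularity fails with probability at most $e^{-d^2/3}$. A superscript $0$ denotes an initial value.

\begin{lemma}\label{lem:stable}
Suppose that the tree is regular at $\x$ and $\|\bt-\bt^0\|\le\eta\le d^{-3}$. Then
\[
|V|\le2dU,\qquad\|\nabla V\|\le d^3U^0,\qquad\|\nabla V-\nabla V^0\|\le d^5\eta U^0 .
\]
The same holds for any subtree whose own parameters have moved by at most $\eta$.
\end{lemma}

\begin{proof}
By \eqref{eq:mills} and the formula for $\dot\sigma$, the functions $\log\sigma$, $\log(1-\sigma)$ and $\log\dot\sigma$ are $Cd$-Lipschitz on $[-d-1,d+1]$. Thus each of $\mu_v$, $U_v$ and $\mu_n\dot\sigma(z_n)$ changes by a factor $1+\mathcal O(d^2\eta)$. For a child $u$ of $n$, regularity and \eqref{eq:mills} give
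\begin{equation}\label{eq:child}
\dot\sigma(z_n^0)U_u^0\le Cd\,U_n^0,\qquad\dot\sigma(z_n^0)|D_n^0|\le Cd^2U_n^0 .
\end{equation}
Summing squares level by level yields $\|\nabla V^0\|\le Cd^{5/2}U^0$.

Iterating the recursion for $V_n$ gives
\[
V-V^0=\sum_n\mu_n\bigl(\sigma(z_n)-\sigma(z_n^0)\bigr)D_n^0+\sum_\ell\mu_\ell(\pi_\ell-\pi_\ell^0),
\]
a form of the performance difference identity of \citet{kakade}. By Cauchy--Schwarz and \eqref{eq:child}, $|V-V^0|\le Cd^{5/2}\eta U^0$. This proves the first claim.

The same bound holds in every subtree. With \eqref{eq:child}, it shows that $\mu_n\dot\sigma(z_n)D_n$ changes by at most $Cd^4\eta\mu_n^0U_n^0$. Each $\mu_\ell$ changes by at most $Cd^2\eta\mu_\ell^0$. Summing squares proves the third claim, and the second follows from the triangle inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{a:upper}
\begin{proof}
We may assume $\varepsilon<a_c$. Put $a=a_c-\varepsilon/4$ and $\mathcal X=\{\x_1,\dots,\x_N,\x\}$. Call a tree \emph{good} if, at every point of $\mathcal X$, it is regular and has $U^0\le e^{-ad}$. Call the other trees \emph{bad}.

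\medskip\noindent{\bf Initialization.}
By \eqref{eq:Iprop}, $I(a)\ge2\beta+3\varepsilon/4$. Proposition~\ref{pro:tail} and a union bound give
\[
\Prob(\text{bad})\le e^{-(2\beta+\varepsilon/2)d},\qquad\E[W^2;\text{bad}]\le e^{-(2\beta+\varepsilon/3)d}.
\]
Let $G_t(\x',\x'')=M^{-1}\sum_{m\text{ good}}\langle\nabla f_m(\x'),\nabla f_m(\x'')\rangle$. The mean of each entry of $G_0$ is within $Cd\,\E[W^2;\text{bad}]$ of $\Theta^{(d)}$. Its variance is at most $Cd^3\Theta_d/M$ by \eqref{eq:var}, and $M\Theta_d$ is exponentially large because $r_c>2\beta$. Also $\E[f(\x',0)^2]=\E[(U^0)^2]=e^{-2\beta d}$.

By the inequalities of Chebyshev and Markov, the following hold on all of $\mathcal X$ with high probability:
\[
|G_0-\Theta^{(d)}|\le e^{-cd}\Theta_d,\qquad|f(\x',0)|\le e^{-\beta d/2},
\]
\[
\frac1M\sum_mU_m^0(\x')^2\le e^{-(2\beta-\varepsilon/10)d},\qquad\frac1M\sum_{m\text{ bad}}W_m^2\le e^{-(2\beta+\varepsilon/4)d}.
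\]
We work on this event.

\medskip\noindent{\bf Good trees.}
Let $\boldsymbol R_t=\y-f(\X,t)$ and $\lambda=\lambda_{\min}(\bH)$, and define
\[
s(t)=\frac1{\sqrt M}\int_0^t\|\boldsymbol R_u\|_1\,\mathrm du,\qquad\bar s=\frac{5N}{\lambda\sqrt M}\le e^{(a_c-\varepsilon/2+o(1))d}.
\]
While $s(t)\le\bar s$, Lemma~\ref{lem:stable} and continuity show that a good tree moves by at most $d^3e^{-ad}\bar s\le e^{-\varepsilon d/5}$. The lemma then gives
\[
|G_t-G_0|(\x',\x'')\le2d^8e^{-\varepsilon d/5}\,\frac1M\sum_mU_m^0(\x')U_m^0(\x'')\le e^{-cd}\Theta_d .
\]
Bad trees add a positive semidefinite matrix to the kernel. Since $Ne^{-cd}\Theta_d=o(\lambda)$, we obtain $\widehat\Theta_t(\X,\X)\succeq(\lambda/2)\boldsymbol I$. Therefore $\|\boldsymbol R_t\|_1\le2Ne^{-\lambda t/2}$ and $s(t)\le\frac45\bar s$. The value $\bar s$ is never reached, so these bounds hold for all $t$.

\medskip\noindent{\bf Bad trees.}
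Every leaf value moves by at most $\bar s$. If $\bar s\ge1$, the output of tree $m$, being an average of leaf values, changes by at most $2W_m+\bar s\le3W_m\bar s$. If $\bar s<1$, then \eqref{eq:crude} bounds the change by $CdW_m^2\bar s$. In both cases, the bad trees change $f$ by at most
\[
Cd\sqrt M\,\bar s\,e^{-(2\beta+\varepsilon/4)d}\le e^{-cd}.
\]

\medskip\noindent{\bf Comparison.}
Put $\boldsymbol A_t=\int_0^t\boldsymbol R_u\,\mathrm du$. The good trees change $f(\x')$ by $\int_0^tG_u(\x',\X)\boldsymbol R_u\,\mathrm du$. Since $\Theta_d\int_0^\infty\|\boldsymbol R_u\|_1\mathrm du\le e^{o(d)}$, the preceding bounds give
\[
f(\x',t)=\Theta^{(d)}(\x',\X)\boldsymbol A_t+\omega_t(\x'),\qquad\sup_{t\ge0,\,\x'\in\mathcal X}|\omega_t(\x')|\le e^{-cd}.
\]
In particular, $\mathrm d\boldsymbol A_t/\mathrm dt=\y-\bH\boldsymbol A_t-\omega_t(\X)$. Variation of constants shows that
\[
\|\boldsymbol A_t-\bH^{-1}(\boldsymbol I-e^{-t\bH})\y\|\le\sqrt Ne^{-cd}/\lambda .
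\]
The prediction error is thus at most $(1+N\Theta_d/\lambda)e^{-cd}$. Decreasing $c$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{a:lower}
\begin{proof}
We may assume $\varepsilon\le\beta/2$. Since $M\le e^{r_cd}$, with high probability every tree satisfies Theorem~\ref{thm:single} and is regular at $\x$ and $\x'$.

Let $S(\tau)=M^{-1/2}\sum_mV_m(\tau)$, where each tree follows \eqref{eq:ascent}. With high probability $|S(0)|\le1/2$, and \eqref{eq:crude} gives $S'\ge2^{-d}$. The training clock solves $\mathrm d\tau/\mathrm dt=(1-S(\tau))/\sqrt M$. It therefore increases to the unique $\tau_\infty$ with $S(\tau_\infty)=1$, and $\tau_\infty\le2^{d+1}\le4^d$. This proves convergence to zero loss.

If $M\le e^{\varepsilon d}$, choose a tree with $V_m(\tau_\infty)\ge M^{-1/2}$. Theorem~\ref{thm:single}(c) gives
\[
\widehat\Theta_\infty(\x,\x)\ge K_m/M\ge d^{-C_0}M^{-2}\ge d^{-C_0}e^{-\beta d},
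\]
which proves \eqref{eq:blowup}. From now on, let $M=e^{rd}$ with $r\in[\varepsilon,r_c-\varepsilon]$.

\medskip\noindent{\bf Choice of scales.}
By \eqref{eq:Iprop}, the equation
\begin{equation}\label{eq:ar}
r-I(a)=(r/2-a)_+
\end{equation}
has a unique solution $a=a(r)\in(0,\beta)$, which is continuous in $r$. Clearly $r-I(a)<r/2$.

We claim that $a<a_0$, where $a_0=2\beta-r/2$. This is immediate if $a_0\ge\beta$. Otherwise $r>2\beta$, and $a_0>a_c$ implies
\[
r-I(a_0)>r-2\beta=(r/2-a_0)_+ .
\]
The left side of \eqref{eq:ar} is increasing in $a$ and the right side is nonincreasing, so the claim follows. By compactness, there is $\delta>0$, independent of $r$, such that
\begin{equation}\label{eq:delta}
a+3\delta\le\min\{\beta,\ 2\beta-r/2\},\qquad r-I(a+3\delta)\le r/2-3\delta .
\end{equation}
Set $\tau_1=e^{(a+2\delta)d}$. Then $\tau_1\le4^d$ and
\begin{equation}\label{eq:tau1}
\sqrt M\,\tau_1\le e^{(2\beta-\delta)d}.
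\end{equation}

\medskip\noindent{\bf Training ends before $\tau_1$.}
Given the splitting parameters, $V^0\ge U^0$ with probability $\Prob(Z\ge1)$. By Proposition~\ref{pro:tail}, \eqref{eq:Iprop} and \eqref{eq:ar}, the number of trees with $V^0\ge e^{-(a+\delta)d}$ is binomial with mean at least $e^{((r/2-a)_++2\delta)d}$. With high probability there are at least $e^{(r/2-a)_+d}$ of them.

By Theorem~\ref{thm:single}(d) and $V^0\le d$, each of these trees gains at least $\tau_1/6$ by time $\tau_1$. No tree decreases its output. Hence $S(\tau_1)\ge-\frac12+\frac16e^{2\delta d}>1$, and so $\tau_\infty\le\tau_1$.

\medskip\noindent{\bf Only hardened trees contribute.}
Call a tree \emph{active} if $U^0(\x)>e^{-(a+3\delta)d}$. By Proposition~\ref{pro:tail}, \eqref{eq:delta} and Markov's inequality, with high probability at most $\sqrt Me^{-2\delta d}$ trees are active. By Theorem~\ref{thm:single}(a), every other tree moves by at most $d^3U^0(\x)\tau_1\le d^3e^{-\delta d}$. This proves the claim about displacements.

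Let $\x''\in\{\x,\x'\}$. The initial output of each active tree has absolute value at most $d$. By Lemma~\ref{lem:stable}, the final contribution of the inactive trees to $f(\x'')$ is at most
\[
|f(\x'',0)|+de^{-2\delta d}+\frac{d^6\tau_1}{\sqrt M}\sum_mU_m^0(\x)U_m^0(\x'')
\]
in absolute value. The last term has mean at most $d^6e^{-\delta d}$, by Cauchy--Schwarz and \eqref{eq:tau1}. The whole expression therefore tends to zero in probability.

Active trees with $\Pi_m(\tau_\infty)\le e^{\delta d}$ contribute at most $e^{-\delta d}$ in total. Let $\mathcal H$ be the set of remaining active trees. With all quantities evaluated at $\tau_\infty$, we obtain
\begin{equation}\label{eq:hard}
f(\x',\infty)=\frac1{\sqrt M}\sum_{m\in\mathcal H}f_m(\x')+o_{\Prob}(1),\qquad\frac1{\sqrt M}\sum_{m\in\mathcal H}\Pi_m=1+o_{\Prob}(1).
\end{equation}
The second identity uses $f(\x,\infty)=1$ and $|V_m-\Pi_m|\le d^4$.

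\medskip\noindent{\bf Growth of the kernel.}
Since $\Pi_m\le d+\tau_1\le2\tau_1$, \eqref{eq:hard} implies $|\mathcal H|\ge\sqrt M/(4\tau_1)$ with high probability. Each tree in $\mathcal H$ has $K_m\ge1/4$. By \eqref{eq:tau1},
\[
\widehat\Theta_\infty(\x,\x)\ge\frac1{16\sqrt M\tau_1}\ge\frac1{16}e^{(\delta-2\beta)d},
\]
which proves \eqref{eq:blowup}.

\medskip\noindent{\bf Prediction at $\x'$.}
Put $\rho=\x^\top\x'$. Splitting parameters move only along $\x$, so
\[
\w_n^\top\x'=\rho z_n+\xi_n,\qquad\xi_n=(\w_n^0)^\top(\x'-\rho\x).
\]
The $\xi_n$ are independent centered Gaussians of variance $1-\rho^2$. They are independent of all trajectories of $z_n$ and $\pi_\ell$, and hence of $\tau_\infty$ and $\mathcal H$. Write $\E_\xi$ for expectation over these variables alone.

Take $m\in\mathcal H$, and change signs along the path to its largest leaf $\ell_*$ so that the edge probabilities are $\sigma(z_n)$. Theorem~\ref{thm:single}(b) gives $1-\sigma(z_n)\le2d^4e^{-\delta d}$ along this path. Thus $z_n\ge c\sqrt d$. If $\rho>0$, then
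\[
\E_\xi[1-\mu_{\ell_*}(\x')]\le\sum_{n\text{ on the path}}\bigl(\Prob_\xi(|\xi_n|>\rho z_n/2)+1-\sigma(\rho z_n/2)\bigr)\le Cd\,e^{-c\rho^2d}.
\]
If $\rho\le0$, the $d$ independent factors of $\mu_{\ell_*}(\x')$ each have mean at most $1/2$, so $\E_\xi[\mu_{\ell_*}(\x')]\le2^{-d}$.

All other leaf values are bounded in absolute value by $d^{16}=o(\Pi_m)$. Uniformly over $\mathcal H$, we conclude that
\[
\E_\xi\bigl|f_m(\x')-\mathbf 1\{\rho>0\}\Pi_m\bigr|\le o(1)\,\Pi_m .
\]
Summing over $\mathcal H$ and applying \eqref{eq:hard} and the conditional Markov inequality proves \eqref{eq:halfspace}.
\end{proof}

\section{Proof of Theorem~\ref{thm:single}}\label{a:single}
\begin{proof}
Put $\bar\tau=4^d$ and $B=d^4$. A prime denotes a derivative in $\tau$. Since $\pi_\ell'=\mu_\ell\in(0,1]$, the bound \eqref{eq:crude} shows that the flow exists for all $\tau\ge0$.

The gradient of $V$ in the parameters of the subtree at $v$ is $\mu_v\nabla V_v$. That subtree therefore follows its own ascent flow, in the local clock $\int_0^\tau\mu_v\le\tau$. In particular, every $V_v$ is increasing. The parameters of the subtree move with speed
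\[
g_v=\mu_v\sqrt{K_v},
\]
and $g_v\le g_u$ whenever $u$ is an ancestor of $v$. We use four lemmas.

\begin{lemma}\label{lem:budget}
With probability at least $1-e^{-d^2/4}$, the tree is regular at $\x$, all $|z_n|\le2d$ on $[0,\bar\tau]$, and every node $v$ satisfies
\begin{equation}\label{eq:budget}
\int_0^{\bar\tau}(1-\mu_v)\,g_v\,\mathrm d\tau\le B .
\end{equation}
\end{lemma}

The remaining lemmas hold deterministically on this event, for times in $[0,\bar\tau]$.

\begin{lemma}\label{lem:lag}
If a leaf $\ell$ belongs to the subtree at $v$, then $V_v\ge\pi_\ell-B$.
\end{lemma}

\begin{lemma}\label{lem:winner}
At most one leaf value exceeds $B^4=d^{16}$.
\end{lemma}

\begin{lemma}\label{lem:dom}
Whenever $\Pi\le2B^4$, we have $|V|\le\poly\,U$.
\end{lemma}

Part (a) follows from the gradient bound in Lemma~\ref{lem:stable} and continuity. Lemma~\ref{lem:lag} gives
\begin{equation}\label{eq:avglag}
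\sum_\ell\mu_\ell(\Pi-\pi_\ell)=\Pi-V\le B .
\end{equation}
If $\Pi\ge2B^4$, Lemma~\ref{lem:winner} shows that $\Pi-\pi_\ell\ge\Pi/2$ for all $\ell\ne\ell_*$. Hence $1-\mu_{\ell_*}\le2B/\Pi$. This proves (b), and also $K\ge\mu_{\ell_*}^2\ge1/4$. The rest of (c) follows from Lemma~\ref{lem:dom} and $K\ge U^2$.

For (d), we have $(1/V)'\le-d^{-C_0}$ while $\Pi\le2B^4$. This phase lasts at most $d^{C_0}/V(0)$, and afterwards $V'\ge1/4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:budget}}
\begin{proof}
Fix an internal node $n$ and run its subtree by itself for time $\bar\tau$. Condition on the initial parameters below $n$, and assume that their leaf values lie in $[-d,d]$. The outputs $V_L(\cdot),V_R(\cdot)$ of the two child flows are then fixed functions of their local clocks. They take values in $[-d,d+\bar\tau]$, and their derivatives are $K_L,K_R$.

Let $s$ be the clock of the left child, so that the right child has clock $\tau-s$. Write $z=z_n$ and change variables to $\zeta=\int_0^z\mathrm du/\dot\sigma(u)$. The flow becomes
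\begin{equation}\label{eq:planar}
\zeta'=V_L(s)-V_R(\tau-s),\qquad s'=\sigma(z),\qquad s(0)=0 .
\end{equation}
Consider initial values with $|z^0|\le d$. The change of $\zeta$ is at most $e^{Cd}$, whereas moving $|z|$ from $d$ to $2d$ requires a change of at least $ce^{\alpha^2d^2}$. Hence $|z|\le2d$ throughout. With $\kappa=K_L(s)+K_R(\tau-s)$, this and \eqref{eq:crude} give
\begin{equation}\label{eq:ranges}
|\zeta|\le e^{Cd^2},\qquad\dot\sigma(z)\ge e^{-Cd^2},\qquad\kappa\le e^{Cd}.
\end{equation}

Differentiate \eqref{eq:planar} in the initial value $\zeta^0$. The derivatives $P=\partial\zeta/\partial\zeta^0$ and $Q=\partial s/\partial\zeta^0$ solve
\[
P'=\kappa Q,\qquad Q'=\dot\sigma(z)^2P,\qquad P(0)=1,\quad Q(0)=0 .
\]
Thus $P\ge1$ and $Q\ge0$. Their product $Y=PQ$ satisfies $Y'=\kappa Q^2+\dot\sigma^2P^2$. This is at least $2\dot\sigma\sqrt\kappa\,Y$. It is also at least $\dot\sigma^2\ge e^{-Cd^2}\dot\sigma\sqrt\kappa$, by \eqref{eq:ranges}. Averaging the two bounds and integrating gives
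\begin{equation}\label{eq:expansion}
\int_0^{\bar\tau}\dot\sigma(z)\sqrt\kappa\,\mathrm d\tau\le\log\bigl(1+2e^{Cd^2}P(\bar\tau)Q(\bar\tau)\bigr).
\end{equation}

Now integrate over the interval of $\zeta^0$ on which $|z^0|\le d$. The fundamental theorem of calculus and \eqref{eq:ranges} give
\[
\int P(\bar\tau)\,\mathrm d\zeta^0\le2e^{Cd^2},\qquad\int Q(\bar\tau)\,\mathrm d\zeta^0\le\bar\tau .
\]
Both integrands are nonnegative. The density of $\zeta^0$ is bounded, since it equals the Gaussian density at $z^0$ times $\dot\sigma(z^0)$. By Markov's inequality, the right side of \eqref{eq:expansion} is at most $Cd^2$, for a larger $C$, except on a set of probability $e^{-d^2}$.

Take a union bound over $n$ and add the probability that regularity fails. Returning from local clocks to the clock of the whole tree, we find that with probability at least $1-e^{-d^2/4}$ every internal node satisfies
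\[
\int_0^{\bar\tau}\mu_n\dot\sigma(z_n)\sqrt{K_L+K_R}\,\mathrm d\tau\le Cd^2 .
\]
Finally, fix $v$. For an edge $n\to u$ on the path from the root to $v$, \eqref{eq:mills} gives
\[
(1-p_u)g_v\le(1-p_u)g_u=\mu_np_u(1-p_u)\sqrt{K_u}\le C\mu_n\dot\sigma(z_n)\sqrt{K_u}.
\]
Since $1-\mu_v\le\sum_u(1-p_u)$, the integral in \eqref{eq:budget} is at most $Cd^3\le B$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lag}}
\begin{proof}
For an edge $n\to u$, the equation $z_n'=\mu_n\dot\sigma(z_n)D_n$ gives
\[
\mu_u(V_u-V_n)=\pm\frac{\sigma(z_n)(1-\sigma(z_n))}{\dot\sigma(z_n)}\,z_n',
\]
where the sign depends only on the edge. The right side is the time derivative of a Lipschitz function of $z_n$, by \eqref{eq:mills}. As $|z_n|\le2d$, its integral over any time interval is at most $Cd$. Since $V_u$ and $V_n$ are increasing,
\begin{equation}\label{eq:delay}
V_n(s_+)\ge V_u(s_-)-Cd\qquad\text{whenever}\quad\int_{s_-}^{s_+}\mu_u\,\mathrm d\tau\ge1 .
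\end{equation}

If $\pi_\ell(\tau)\le2d$, the lemma follows from $V_v\ge-d$. Otherwise let $v=v_0,v_1,\dots,v_j=\ell$ be the path to $\ell$. Since $\pi_\ell^0\le d$, there are times $\tau=s_0>\dots>s_j\ge0$ with $\pi_\ell(s_i)=\pi_\ell(\tau)-i$. We have $\mu_{v_{i+1}}\ge\mu_\ell=\pi_\ell'$, so \eqref{eq:delay} yields
\[
V_{v_i}(s_i)\ge V_{v_{i+1}}(s_{i+1})-Cd .
\]
Adding these inequalities gives $V_v(\tau)\ge\pi_\ell(\tau)-d-Cd^2\ge\pi_\ell(\tau)-B$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:winner}}
\begin{proof}
For a leaf, \eqref{eq:budget} reads
\begin{equation}\label{eq:leafbudget}
\int_0^{\bar\tau}\mu_\ell(1-\mu_\ell)\,\mathrm d\tau\le B .
\end{equation}
Thus $\pi_\ell$ gains at most $2B$ in total while $\mu_\ell\le1/2$, and at most $3B$ while $\mu_\ell\le2/3$.

Call $\Pi-\pi_\ell$ the \emph{lag} of $\ell$. By \eqref{eq:avglag}, a leaf with lag at least $2B$ has $\mu_\ell\le1/2$. Since $\Pi$ is increasing, a lag that exceeds $4B$ can never return to $2B$. Such a leaf gains at most $2B$ afterwards.

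Suppose that two leaves $\ell,\ell'$ exceed $B^4$ by time $\bar\tau$. Let $s_*$ be the time at which $\Pi=B^4-3B$. By the previous paragraph, both lags are at most $4B$ on $[0,s_*]$. On this interval, Lemma~\ref{lem:lag} places $V_v$ in $[\Pi-5B,\Pi]$ for every $v$ on the path to $\ell$. Summing over the edges $n\to u$ of that path and using \eqref{eq:mills}, we get
\begin{equation}\label{eq:slow}
|(\log\mu_\ell)'|\le\sum\frac{\dot\sigma(z_n)^2}{p_u}|D_n|\le C\sum(1-p_u)|D_n|=C\sum|V_u-V_n|\le CdB .
\end{equation}

The interval $[0,s_*]$ contains at least $B^3/9$ nonoverlapping intervals in which $\Pi$ grows by $8B$. In each of them, both leaves gain at least $4B$, so each leaf has probability above $2/3$ at some moment. Hence $\mu_\ell$ crosses $[1/3,2/3]$. By \eqref{eq:slow}, the crossing contributes at least $c/(dB)$ to the integral in \eqref{eq:leafbudget}. The total is at least $cB^2/d>B$, a contradiction.
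\end{proof}

\subsection{Proof of Lemma~\ref{lem:dom}}
\begin{proof}
We start with an inequality for cuts. Let $\mathcal S$ be a set of internal nodes of the subtree at $v$, closed under taking ancestors within that subtree. Let $\partial\mathcal S$ consist of the highest nodes of the subtree outside $\mathcal S$, so that $|\partial\mathcal S|=|\mathcal S|+1$. Then
\[
V_v=\sum_{u\in\partial\mathcal S}\frac{\mu_u}{\mu_v}V_u,\qquad U_v^2=\sum_{u\in\partial\mathcal S}\frac{\mu_u^2}{\mu_v^2}U_u^2,
\]
and Cauchy--Schwarz gives
\begin{equation}\label{eq:cut}
\frac{|V_v|}{U_v}\le\sqrt{|\mathcal S|+1}\,\max_{u\in\partial\mathcal S}\frac{|V_u|}{U_u}.
\end{equation}
Call a node $v$ \emph{fresh} at time $\tau$ if $\int_0^\tau g_v\le4B$.

\medskip\noindent{\bf Fresh nodes satisfy the inequality.}
The parameters of a fresh subtree have moved by at most $4B$. Let $\mathcal S$ be the set of its internal nodes whose own subtrees have moved by more than $d^{-3}$. Subtrees on one level have disjoint parameters, so $|\mathcal S|\le16B^2d^7$. Every $u\in\partial\mathcal S$ is covered by Lemma~\ref{lem:stable} or is a leaf with $|\pi_u|\le d+4B$. By \eqref{eq:cut},
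\begin{equation}\label{eq:fresh}
|V_v|\le\poly\,U_v\qquad\text{for every fresh }v.
\end{equation}

\medskip\noindent{\bf Few nodes cease to be fresh.}
Consider a time at which $v$ is fresh and $\mu_v>1/2$. For each edge $n\to u$ on the path to $v$, we have $\mu_np_u>1/2$. By \eqref{eq:mills},
\[
|V_n-V_u|=(1-p_u)|D_n|\le C\mu_n\dot\sigma(z_n)|D_n|\le C\sqrt K .
\]
Thus $|V-V_v|\le Cd\sqrt K$. Also $U_v\le\sqrt{K_v}\le2g_v\le2\sqrt K$. Together with \eqref{eq:fresh} and \eqref{eq:crude}, this shows that $|V|+2^{-d}\le\poly\sqrt K$. At such a time, therefore,
\begin{equation}\label{eq:progress}
\frac{V'}{|V|+2^{-d}}=\frac K{|V|+2^{-d}}\ge\frac{\sqrt K}{\poly}\ge\frac{g_v}{\poly}.
\end{equation}
The left side is always nonnegative. Its integral over $[0,\bar\tau]$ is at most $Cd$, because $V$ increases within $[-d,d+\bar\tau]$.

A subtree that ceases to be fresh first travels a distance $4B$ while fresh. By \eqref{eq:budget}, at least $2B$ of this distance is traveled while $\mu_v>1/2$. These times contribute at least $2B/\poly$ to the integral of \eqref{eq:progress}. For distinct nodes on one level, the sets of times with $\mu_v>1/2$ are disjoint. Summing over levels, at most $\poly$ nodes cease to be fresh by time $\bar\tau$.

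\medskip\noindent{\bf The whole tree.}
At a time with $\Pi\le2B^4$, apply \eqref{eq:cut} at the root, taking $\mathcal S$ to be the set of internal nodes that are not fresh. This set is closed under taking ancestors and has size at most $\poly$. Every node of $\partial\mathcal S$ satisfies \eqref{eq:fresh} or is a leaf with value in $[-d,2B^4]$. Hence $|V|\le\poly\,U$.
\end{proof}

\section{Proof of Proposition~\ref{pro:tail}}\label{a:tail}
\begin{proof}
The tail probability is monotone in $a$ and $I$ is continuous, so it suffices to treat a fixed $a\in(0,\beta]$.

\medskip\noindent{\bf Upper bound.}
Let $U^{(h)}$ be the initial value of $U$ at depth $h$, and put $u_h(q)=\E[(e^{\beta h}U^{(h)})^q]$. The recursion for $U_n^2$ gives $u_h(2)=1$. Hence $u_h(q)\le1$ for $1\le q\le2$. For $q>2$ and $b_1,b_2\ge0$,
\[
(b_1^2+b_2^2)^{q/2}\le b_1^q+b_2^q+C_q(b_1^{q-1}b_2+b_1b_2^{q-1}).
\]
The root gate and the two subtrees are independent, and edge probabilities are at most one. Therefore
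\[
u_h(q)\le e^{\chi(q)}u_{h-1}(q)+C_q\,u_{h-1}(q-1).
\]
The positive part $\chi_+$ is nondecreasing on $[2,\infty)$. Induction on $\lceil q\rceil$ gives
\begin{equation}\label{eq:moments}
u_h(q)\le C_q(h+1)^{\lceil q\rceil}e^{h\chi(q)_+}\qquad(q>2).
\end{equation}
For $q\ge q_*$, this says that $\E[U^q]\le e^{\psi(q)d+o(d)}$. Markov's inequality and optimization over $q$ prove the upper bound.

\medskip\noindent{\bf Lower bound.}
For $q\ge q_*$, put $a_q=-\psi'(q)$, so that $I(a_q)=-\psi(q)-qa_q$. These numbers cover $(0,a_{q_*}]$, and $a_{q_*}<\beta$ because $\chi'(q_*)>0$. On $[a_{q_*},\beta]$ we have $I(a)=q_*(\beta-a)$. In either range, we can therefore choose $q\ge q_*$ and $\vartheta\in[0,1]$ such that
\[
a=\vartheta a_q+(1-\vartheta)\beta,\qquad I(a)=\vartheta I(a_q).
\]

The edge probabilities along a fixed path are independent copies of $\sigma(Z)$. By Cram\'er's theorem, the expected number of nodes at depth $k$ with $\mu_v\ge e^{-ka_q}$ is
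\[
\gamma_k=\exp\Bigl(k\inf_{q'\ge0}\bigl(\psi(q')+q'a_q\bigr)+o(k)\Bigr)=e^{-kI(a_q)+o(k)}.
\]
Fix a large $k$, so that $\gamma_k<1$. Repeating this selection in successive blocks of $k$ levels gives a Galton--Watson process with bounded offspring and mean $\gamma_k$. Its $i$th generation has mean $\gamma_k^i$ and second moment at most $C_k\gamma_k^i$. By Cauchy--Schwarz, that generation is nonempty with probability at least $\gamma_k^i/C_k$.

Take $i=\lfloor\vartheta d/k\rfloor$ and $j=ki$. If generation $i$ is nonempty, let $v$ be its leftmost node. Then $\mu_v\ge e^{-ja_q}$, and the subtree at $v$ is independent of this selection. Put $Y=e^{\beta(d-j)}U_v$. Conditionally on the selection, $\E[Y^2]=1$, and $\E[Y^3]\le\poly$ by \eqref{eq:moments} and $\chi(3)<0$. H\"older's inequality gives
\[
1\le\tfrac14+\E[Y^3]^{2/3}\,\Prob(Y\ge1/2)^{1/3},
\]
so $\Prob(Y\ge1/2)\ge1/\poly$. Since $U\ge\mu_vU_v$, we conclude that
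\[
\Prob(U\ge c_ke^{-ad})\ge\frac{\gamma_k^{\lfloor\vartheta d/k\rfloor}}{C_k\poly}.
\]
Apply this with any $\tilde a\in(0,a)$ in place of $a$, which absorbs the constant $c_k$. Letting $d\to\infty$, then $k\to\infty$, and finally $\tilde a\uparrow a$ proves the lower bound.
\end{proof}

\end{document}
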